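# A Short Proof of Asymptotic Optimality for Geometric Robustness Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifying a neural network against rotations, scalings and similar transformations requires tight linear bounds on the transformed pixels. The DeepG method of Balunović, Baader, Singh, Gehr and Vechev fits such a bound to random samples and then shifts it until it is sound. Their main theorem says that the result is asymptotically optimal, up to the tolerance of the shift. We give a short, elementary proof. Its core is a pair of inequalities: the optimality gap is small relative to the slope of the fitted bound, and the slope exceeds the gap by at most a constant. The proof uses no uniform convergence argument and no a priori bound on the coefficients. It also gives an explicit failure probability.

## 1 Introduction

A verifier can certify geometric robustness only if it receives a precise description of the transformed images. DeepG [1] builds this description one pixel at a time. It samples $N$ transformation parameters, solves a linear program (LP) for the best bound that is valid at the samples, and shifts this bound by its largest violation, computed to a tolerance $\epsilon$. Theorem 1 of [1] states that, for every $\delta>0$ and all large $N$, the output is with high probability within $\delta+\epsilon$ of the best sound linear bound.

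The argument in [1, Appendix A.3] shows that the sampled objective converges uniformly over all candidate bounds. It applies the law of large numbers to one candidate, covers the coefficient space by a finite net, takes a union bound, extends the estimate from the net to all candidates, and compares minimizers. A finite net requires bounded coefficients. Moreover, the argument ends with an estimate for the LP solution *before* the shift, so the size of the shift remains to be controlled.

Our key idea is to estimate the shifted bound directly. We compare the LP solution with a single competitor, the optimal sound bound. The intercept cancels in this comparison, and evaluating at one corner of the parameter box controls the slope.

**Main contributions** This paper provides:

- A self-contained proof of [1, Theorem 1], including the shift, which replaces the uniform convergence argument by two elementary inequalities, Eqs. (7) and (8).
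- An explicit, exponentially small failure probability, valid for every LP solution even when the coefficients are unrestricted.

## 2 Related work

We review the closest results and indicate which of our ingredients appear in them.

**Linear relaxations by sampling** The algorithm and the theorem are due to [1], which contains the only proof of this statement that we know of. Ryou et al. [2] state the corresponding theorem for the nonlinearities of recurrent networks. Later work extends DeepG to piecewise linear bounds [3] and reformulates it for GPUs [4]. Biktairov and Deshmukh [5] compute near-optimal bounds for Lipschitz functions by a related sampling method. They use the fact, also used here, that the tightness of a sound linear bound is determined by its value at the center of the domain. Their objective is exact, whereas that of DeepG is random. Kern et al. [6] parameterize sound bounds by the slope alone and recover the intercept by a maximization. Our Step 1 takes the same view.

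**Optimization with sampled constraints** Bounding a violation by a Lipschitz constant times the distance to the nearest enforced constraint is standard in semi-infinite programming; see [7] for convergence rates in terms of mesh size. For random constraints, Mohajerin Esfahani, Sutter and Lygeros [8] bound the error in the optimal value. They assume a compact decision set and a fixed objective, and build on the feasibility theory of scenario programs. We use the nearest-constraint idea, but none of these theorems. In our setting the Lipschitz constant depends on the fitted slope, which we bound along with the error.

## 3 Background

In this section we recall the setting and the algorithm of [1] and introduce a running example.

**Pixel values** Fix an image, a pixel $(x,y)$ and a hyperrectangle $h\subset\mathbb R^n$ of transformation parameters, omitting parameters that are held constant. Write $g(\kappa)=\mathcal I_\kappa(x,y)$ for the value of the pixel under the parameters $\kappa\in h$. We use only that $g$ is Lipschitz continuous. The algorithm already relies on this property, and we verify it in Appendix A.1.

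**Optimal constraints** A lower constraint $(w,b)\in\mathbb R^n\times\mathbb R$ is *sound* if $w^T\kappa+b\le g(\kappa)$ for all $\kappa\in h$. Its loss is

$$L(w,b)=\frac1{\operatorname{vol}(h)}\int_h\big(g(\kappa)-w^T\kappa-b\big)\,d\kappa. \tag{1}$$

Let $(w^*,b^*)$ minimize $L$ among sound constraints (a minimizer exists, see Appendix A.2). Upper constraints and their loss $U$ are defined by reversing the inequality and the sign of the integrand.

**The algorithm** DeepG draws $\kappa_1,\dots,\kappa_N$ independently and uniformly from $h$ and takes a solution $(w',b')$ of

$$\min_{w,b}\ \frac1N\sum_{i=1}^N\big(g(\kappa_i)-w^T\kappa_i-b\big)\quad\text{subject to}\quad w^T\kappa_i+b\le g(\kappa_i)\ \text{ for all } i. \tag{2}$$

This LP is feasible and its objective is nonnegative on the feasible set, so a solution exists. One may also restrict the coefficients to a set $W$ containing $(w^*,b^*)$ without affecting the proof (Appendix A.3). Next, Lipschitz optimization supplies a number $v_l$ with

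$$v_l\le\max_{\kappa\in h}\big(w'^T\kappa+b'-g(\kappa)\big)\le v_l+\epsilon. \tag{3}$$

The output is $(w_l,b_l)=(w',\,b'-v_l-\epsilon)$. It is sound by the right inequality in Eq. (3). The upper constraint $(w_u,b_u)$ is obtained by running the algorithm on $-g$ and negating the result.

**Running example** Translating a white pixel between two black pixels gives $g(\kappa)=1-|\kappa|$ on $h=[-1,1]$. The optimal lower constraint is $0$, with loss $\frac12$. For the samples $\{-\frac34,-\frac14,\frac14,\frac12,1\}$, the LP returns the line $(1-\kappa)/7$. Its loss $\frac12-\frac17$ is smaller than the optimum, but it exceeds $g$ by $\frac27$ at $\kappa=-1$. After the shift, the loss is at least $\frac12+\frac17$. Thus, an upper bound on the loss of the LP solution does not by itself bound the loss of the output.

**Problem statement** Since the output is sound, its *gap* $L(w_l,b_l)-L(w^*,b^*)$ is nonnegative. Given $\delta>0$, we must show that the gap is below $\delta+\epsilon$ with high probability once $N$ is large.

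## 4 Asymptotic optimality via two inequalities

We first bound the gap for any sufficiently well-spread sample, and then show that random samples are well spread.

**Normalization** Translate and rescale the coordinates so that $h=[-1,1]^n$. Then subtract the function $w^{*T}\kappa+b^*$ from $g$ and from every constraint. Soundness and Eqs. (1)–(3) involve only differences between $g$ and a constraint, so they are unaffected. We may therefore assume that $(w^*,b^*)=(0,0)$. Now $g$ is nonnegative and Lipschitz, so there is a constant $C$, independent of the sample, such that

$$0\le g(\kappa)\le C,\qquad |g(\kappa)-g(\tilde\kappa)|\le C\|\kappa-\tilde\kappa\|_\infty\qquad\text{for all }\kappa,\tilde\kappa\in h. \tag{4}$$

Let $\bar\kappa=\frac1N\sum_i\kappa_i$. Call the sample *$r$-good* if $\|\bar\kappa\|_\infty\le r$ and every point of $h$ is within $\ell_\infty$-distance $r$ of some $\kappa_i$.

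**Step 1: Eliminate the intercept** Define

$$\Delta=\max_{\kappa\in h}\big(w'^T\kappa-g(\kappa)\big).$$

Eq. (3) gives $v_l\le b'+\Delta$. Since $w_l^T\kappa$ integrates to zero over $h$, the gap satisfies

$$L(w_l,b_l)-L(0,0)=-b_l=v_l-b'+\epsilon\le\Delta+\epsilon. \tag{5}$$

The LP maximizes $w^T\bar\kappa+b$ and $(0,0)$ is feasible, so $w'^T\bar\kappa+b'\ge0$. Subtracting this from the constraint $w'^T\kappa_i+b'\le g(\kappa_i)$ yields

$$w'^T(\kappa_i-\bar\kappa)\le g(\kappa_i)\qquad\text{for all } i. \tag{6}$$

**Step 2: Bound $\Delta$ and the slope by each other** Suppose that the sample is $r$-good with $r\le\frac14$. Let $\kappa$ attain the maximum defining $\Delta$, and choose $\kappa_i$ within distance $r$ of it. By Eqs. (6) and (4),

$$\Delta\ \le\ w'^T(\kappa-\kappa_i)+w'^T\bar\kappa+g(\kappa_i)-g(\kappa)\ \le\ 2r\|w'\|_1+Cr. \tag{7}$$

At a corner $\sigma\in\{-1,1\}^n$ whose signs agree with those of $w'$, the definition of $\Delta$ gives

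$$\|w'\|_1=w'^T\sigma\ \le\ \Delta+g(\sigma)\ \le\ \Delta+C. \tag{8}$$

Substituting Eq. (8) into Eq. (7), we obtain $(1-2r)\Delta\le3Cr$, and hence

$$\Delta\le6Cr. \tag{9}$$

**Step 3: Show that random samples are good** Let $r=2/m$ for a positive integer $m$, and divide $h$ into $m^n$ cubes of side $r$. The sample is $r$-good if it meets every cube and every coordinate of $\bar\kappa$ lies in $[-r,r]$.

A given cube is missed with probability $(1-m^{-n})^N\le e^{-N/m^n}$. Hoeffding's inequality [9] states that the average of $N$ independent mean-zero variables in $[-1,1]$ lies outside $[-r,r]$ with probability at most $2e^{-Nr^2/2}$. Summing over cubes and coordinates, the sample fails to be $r$-good with probability at most

$$p_N=m^ne^{-N/m^n}+2n\,e^{-2N/m^2}. \tag{10}$$

**Asymptotically optimal constraints** The three steps give the theorem of [1], with the meaning of "high probability" made explicit.

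**Theorem 1.** *Let $g$ be Lipschitz on $h$. For all $\delta,\eta>0$ there is an $N_\delta$, depending on $\eta$ but not on $\epsilon$, such that with probability at least $1-\eta$ the output computed from $N$ samples satisfies*

$$|L(w_l,b_l)-L(w^*,b^*)|<\delta+\epsilon\qquad\text{for every }N>N_\delta.$$

*For a single $N$, the failure probability is at most $p_N$, where $m$ is any integer with $m\ge8$ and $m>12C/\delta$. The corresponding statements hold for $(w_u,b_u)$ and $U$.*

*Proof.* Fix such an $m$ and put $r=2/m$, so that $r\le\frac14$ and $6Cr<\delta$. With probability at least $1-p_N$ the sample is $r$-good. In that case the gap lies in $[0,\delta+\epsilon)$ by soundness and Eqs. (5) and (9). Since $p_N$ decays exponentially, we can choose $N_\delta$ with $\sum_{N>N_\delta}p_N\le\eta$. For upper constraints, apply the result to $-g$. $\square$

Being $r$-good is a property of the sample alone. The conclusion therefore holds however the LP solver breaks ties, and for every $v_l$ satisfying Eq. (3). It also holds whether samples are reused or redrawn as $N$ grows.

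## 5 Conclusion

We gave a direct proof that the constraints computed by DeepG are asymptotically optimal. If the samples cover the normalized parameter box to within $r\le\frac14$ and their mean is within $r$ of its center, two inequalities bound the gap by $6Cr+\epsilon$. Uniform samples have both properties except with exponentially small probability.

## A Additional details of the setting

This appendix checks the standing assumptions of Section 3.

### A.1 Lipschitz continuity of pixel values

In [1], $\kappa=(\alpha,\beta,\mu)$ and $g(\kappa)=\alpha\,I(\mathcal T_\mu^{-1}(x,y))+\beta$. Here $I$ is bilinear interpolation, and $\mathcal T_\mu$ is a composition of rotations, translations, shears and invertible scalings.

The map $\mu\mapsto\mathcal T_\mu^{-1}(x,y)$ is smooth on the compact parameter box, so it is Lipschitz with bounded image. The function $I$ is continuous and is a polynomial on each grid cell. Splitting a segment at the grid lines shows that $I$ is Lipschitz on every bounded rectangle. Finally, compositions, sums and products of bounded Lipschitz functions are Lipschitz, so $g$ is Lipschitz.

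### A.2 Existence of an optimum and the constant $C$

Let $h=[-1,1]^n$, and let $g$ be the pixel value before the optimum is subtracted. Suppose $g$ is $K$-Lipschitz for the $\ell_\infty$ norm, so that $\max g-\min g\le2K$.

Minimizing $L$ amounts to maximizing $b$. Since $(0,\min g)$ is sound, it suffices to consider sound pairs with $b\ge\min g$. Soundness at the corners gives $b+\|w\|_1\le\max g$. These pairs thus form a nonempty compact set, so an optimum exists, and $\|w^*\|_1\le2K$.

The function $g(\kappa)-w^{*T}\kappa-b^*$ is then $3K$-Lipschitz and takes values in $[0,4K]$. Hence one may take $C=4K$ in Eq. (4).

### A.3 Restricted coefficients

In [1], the LP is written over a coefficient set $W$ that is left unspecified. Steps 1 and 2 use two facts about $(w',b')$: it satisfies the sampled constraints, and its sampled objective is no larger than that of $(w^*,b^*)$. Both hold for every LP solution over any $W$ containing $(w^*,b^*)$. Theorem 1 therefore covers every such $W$ on which the LP has a solution, including compact sets and $W=\mathbb R^{n+1}$.
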